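# Broadcast Trees Corrupted by Nature: Lower Bounds above the Kesten–Stigum Threshold and a Matching Robust Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider broadcasting on a $d$-ary tree with edge correlation $\theta$. Each leaf is marked independently with probability $\varepsilon$, and an adversary rewrites the marked leaves. Hopkins and Li (2024) showed that the posterior of the root can still be computed when $d\theta^2$ is a large multiple of $\log d$. They left open whether this remains possible down to the Kesten–Stigum threshold $d\theta^2=1$.

First, we prove that *it does not, for any $d\ge2$*. On an interval of $\theta$ above that threshold, every $\varepsilon>0$ lets the adversary erase the root. Next, we analyse a linear-time algorithm that matches this lower bound as $d\to\infty$. The threshold for robust inference is
$$d\theta^2=\ln(2d/\pi)+o(1).$$
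Finally, when $d\theta^2/\ln d$ exceeds one by a fixed margin, we show that the largest tolerable $\varepsilon$ is $(1+o(1))\big(\theta-\sqrt{\ln d/d}\big)/(1+\theta)$.

## 1 Introduction

Broadcasting on a tree is a basic model of inference about a hidden ancestor. A uniform sign is placed at the root of a tree in which every vertex has $d$ children. Each child copies its parent with probability $(1+\theta)/2$ and takes the opposite sign otherwise. The leaves at depth $t$ retain information about the root as $t\to\infty$ exactly when $d\theta^2>1$ (Kesten and Stigum, 1966; Bleher et al., 1995). Belief propagation (BP) extracts all of this information.

This paper asks how much of it survives when a small random set of leaves reports arbitrary values.

**A Motivating Example: Ancestral Traits.** A biologist infers a binary trait of an extinct species from its living descendants. A few measurements fail at random and are silently filled in by a procedure that has seen the other data. The failures are independent, but the resulting errors can be coordinated.

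**Trees corrupted by Nature.** Basu, Maillard and Mathieu (2022) say that bandit rewards are *corrupted by Nature* when independent coins decide which of them are replaced by outliers. Their lower bound corrupts two Bernoulli laws towards each other, so that the gap between the laws is replaced by a smaller *corrupted gap*. Their upper bound controls an estimator through its bounded, monotone influence function.

We study such corruption on trees, where the same gap appears. For the two conditional laws of a leaf given its parent, the corrupted gap of their Lemma 4 is
$$\bar\theta_\varepsilon\triangleq\theta(1-\varepsilon)-\varepsilon .$$
Used on one edge, it erases the root only when $\varepsilon\ge\theta/(1+\theta)$. We instead corrupt two laws of the *whole leaf vector* towards each other, one flip at a time. The corruption needed can then decrease geometrically with the depth.

The corruption model on trees is the semirandom adversary of Hopkins and Li (2024). They prove that BP withstands it when $d\theta^2$ is logarithmically large in $d$ and $\varepsilon\le c\theta$. They also prove that inference is impossible when $\varepsilon\gg\theta$. To our knowledge, no impossibility result was known for small $\varepsilon$ and $d\theta^2>1$.

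**Our Contributions.** We address three questions.

> 1. Is robust inference possible, for small enough $\varepsilon$, whenever $d\theta^2>1$?
> 2. If not, where is the threshold, and does an efficient algorithm reach it?
> 3. How much corruption can be tolerated above it?

*1. Hardness above the Kesten–Stigum threshold.* The answer to the first question is no, for every $d\ge2$. We give an explicit $\lambda(d,\theta)$, larger than one at $d\theta^2=1$. Whenever $\lambda>1$, an adversary can reduce the correlation of every bounded estimator with the root to $O(\lambda^{-t}/\varepsilon)$ (Theorem 1).

*2. A matching algorithm.* `MajBP` uses recursive majority near the leaves and BP near the root (Theorem 3). With the lower bound, it locates the threshold at $d\theta^2=\ln(2d/\pi)+o(1)$. Below it the root can be erased. Above it the uncorrupted posterior is recovered.

*3. The tolerable level of corruption.* For $d\theta^2\ge(1+\zeta)\ln d$ with $\zeta>0$ fixed, the critical $\varepsilon$ is asymptotically the solution of $\bar\theta_\varepsilon=\sqrt{\ln d/d}$ (Corollary 1).

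Section 2 compares these results with earlier work. All proofs are in the Appendix.

## 2 Related Work

Our problem meets three lines of research. Table 1 summarizes the closest results.

| Work | Errors at the leaves | Inference possible | Inference impossible |
|---|---|---|---|
| This paper, small $\varepsilon$ | Random places, adversarial values | $d\theta^2>\ln\frac{2d}{\pi}+o(1)$ | $d\theta^2<\ln\frac{2d}{\pi}-o(1)$ |
| Hopkins and Li (2024) | Random places, adversarial values | $d\theta^2\gtrsim\log d$, $\varepsilon\le c\theta$ | $\varepsilon\gg\theta$ |
| Janson and Mossel (2004) | Independent noise | $d\theta^2>1$ | $d\theta^2<1$ |

*Table 1: Root inference from unreliable leaves.*

*Noisy leaves.* Independent noise at the leaves does not move the threshold (Janson and Mossel, 2004). It does not change the limiting posterior either. Mossel, Neeman and Sly (2016) proved this for large $d\theta^2$, and Yu and Polyanskiy (2024) proved it in general. We use their theorem in the last stage of our algorithm.

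*Adversaries on trees.* Hopkins and Li (2024) also show that an adversary who chooses the corrupted leaves needs only an inverse-polynomial fraction of them. Moitra, Perry and Wein (2016) study a different adversary, who edits the tree itself, and show that it shifts the reconstruction threshold. They use recursive majority, which was analysed by Mossel (1998). Berger et al. (2005) used the low sensitivity of recursive majority to find a bottleneck for Glauber dynamics. Our upper bound rests on the same property.

*Robust testing and transport.* Corrupting two hypotheses towards each other goes back to Huber (1965). To do it on a tree, we iterate the formula of Margulis (1974) and Russo (1981). We realize the resulting flow by a jump process with rates equal to flux divided by mass, a standard device (Bell, 1986). Isoperimetric inequalities have been used to construct adversarial attacks in other settings (Mahloujifar et al., 2019).

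## 3 Trees corrupted by Nature: Problem formulation

**Notations.** Fix $d\ge2$ and $\theta\in(0,1)$, and put $p=(1+\theta)/2$ and $q=(1-\theta)/2$. The root is $o$, the set of vertices at depth $t$ is $L_t$, and the spin of $v$ is $\sigma_v\in\{\pm1\}$. Let $\mu$ be the law of $\sigma_{L_t}$, and let
$$X_t\triangleq\mathbb E[\sigma_o\mid\sigma_{L_t}].$$
We also regard $X_t$ as a function on $\{\pm1\}^{L_t}$. The sequence $\mathbb E X_t^2$ is non-increasing, and its limit is positive exactly when $d\theta^2>1$.

We write $g\mu$ for the measure with density $g$ with respect to $\mu$. For a function $f$ of the leaves,
$$\partial_\ell f(y)\triangleq\tfrac12\big(f(y^{\ell\to+})-f(y^{\ell\to-})\big),$$
where $y^{\ell\to\pm}$ is $y$ with coordinate $\ell$ set to $\pm1$.

**Problem Formulation.** The observation is produced in three steps.

1. The spins are broadcast down to depth $t$.
2. Independently of the spins, Nature marks each leaf independently with probability $\varepsilon\in(0,1]$.
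3. An adversary sees the marks and outputs $Y\in\{\pm1\}^{L_t}$, with $Y_\ell=\sigma_\ell$ at every unmarked leaf. The learner sees only $Y$.

**Remark 1 (Knowledge of the adversary).** A *leaf adversary* uses only $\sigma_{L_t}$, the marks and private randomness. An *omniscient adversary* also sees the internal spins. Our lower bounds use leaf adversaries, and our upper bounds hold against omniscient ones.

**Definition 1 (Robust and erasable instances).**

- $(d,\theta,\varepsilon)$ is *robust* if $d\theta^2>1$ and there are $[-1,1]$-valued functions $F_t$ with $\mathbb E|F_t(Y)-X_t|\to0$, uniformly over omniscient adversaries.
- It is *erasable* if there are leaf adversaries for which $\mathbb E\big|\mathbb E[\sigma_o\mid Y]\big|\to0$.

The last expectation is the total variation distance between the laws of $Y$ given the two values of the root. The two properties exclude each other. Indeed, for a robust instance and a leaf adversary,
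$$\mathbb E[\sigma_oF_t(Y)]=\mathbb E[X_tF_t(Y)]\longrightarrow\lim_t\mathbb EX_t^2>0 .$$

## 4 Lower bounds for arbitrary estimators under small and large corruptions

We first express the correlation of any function with the root through its sensitivity to single leaves.

Let $o=v_0,v_1,\dots,v_t=\ell$ be the path to a leaf $\ell$. Let $S_{\ell,k}\in\{\pm1\}^{d-1}$ list the spins of the siblings of $v_k$. Put $S_\ell=(S_{\ell,1},\dots,S_{\ell,t})$, and let $P$ be its probability mass function. Define
$$\pi_u(s)\triangleq\prod_{i=1}^{d-1}\frac{1+us_i}{2},\qquad w(s)\triangleq\frac12\int_{-\theta}^{\theta}\pi_u(s)\,du,\qquad R_\ell\triangleq\frac{\prod_{k=1}^t w(S_{\ell,k})}{P(S_\ell)} .$$

**Lemma 1 (Influence representation of the root).** For every $f:\{\pm1\}^{L_t}\to\mathbb R$,
$$\mathbb E[\sigma_o f(\sigma_{L_t})]=\sum_{\ell\in L_t}\mathbb E\big[R_\ell\,\partial_\ell f(\sigma_{L_t})\big].\tag{1}$$

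The weights are controlled by the following function, which is continuous and non-increasing in $\theta$:
$$\lambda(d,\theta)\triangleq\begin{cases}(1-\theta^2/2)/\theta, & d=2,\\[2pt] (1-\theta^2)/(\theta+\theta^3/3), & d=3,\\[2pt] \Big[\big(1-\tfrac32\theta^2\big)_+(1-\theta^2)^{d-1}\max\big\{\theta^{-2},\tfrac{2(d-1)}{\pi}\big\}\Big]^{1/2}, & d\ge4.\end{cases}\tag{2}$$

**Lemma 2 (Control of the weights).** If $\lambda(d,\theta)\ge1$, then $0\le R_\ell\le\lambda(d,\theta)^{-t}$ for every leaf and every spin configuration. Moreover, $\lambda(d,d^{-1/2})>1$ for every $d\ge2$.

**Consequences of Lemmas 1 and 2.**

1. *Every informative estimator is sensitive.* If $\lambda>1$, then $\sum_\ell\mathbb E|\partial_\ell f|\ge\lambda^t\,|\mathbb E[\sigma_of]|$ for every $f$.
2. *The two hypotheses are joined by a thin flow.* Equation (1) describes a flow along the edges of the hypercube between the two conditional laws of the leaves. Each edge carries an $O(\lambda^{-t})$ fraction of the mass of its endpoints.

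Random marks suffice to run such a flow. Call a Markov kernel on $\{\pm1\}^{L_t}$ *$\varepsilon$-feasible* if it is the input–output law of a randomized procedure that changes only marked coordinates. Here the marks have level $\varepsilon$ and are independent of the input.

**Lemma 3 (Transport by random marks).** Suppose that $R_\ell\le R$ for all $\ell$. Let a function $g$ and numbers $b\in\mathbb R$, $\eta>0$ satisfy $g\ge\eta$ and $g+bX_t\ge\eta$ everywhere. If
$$\varepsilon\ge\frac{|b|R}{(1-\theta)\eta},$$
then some $\varepsilon$-feasible kernel maps the measure $(g+bX_t)\mu$ exactly to $g\mu$.

**From transport to impossibility.** We apply Lemma 3 in two ways. One uses the whole tree. The other uses the last level, after its gap has been corrupted.

**Theorem 1 (Lower bounds for corrupted trees).**

**Small corruption.** If $\lambda(d,\theta)>1$, then for every $\varepsilon>0$ and $t\ge1$ there is a leaf adversary with
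$$\mathbb E\big|\mathbb E[\sigma_o\mid Y]\big|\le\frac{\lambda(d,\theta)^{-t}}{(1-\theta)\,\varepsilon}.\tag{3}$$
In particular, $(d,\theta,\varepsilon)$ is erasable for every $\varepsilon>0$.

**Large corruption.** The instance is erasable if $\bar\theta_\varepsilon\le0$. It is also erasable if some $x\in(0,\theta]$ satisfies $\lambda(d,x)\ge1$ and
$$\varepsilon\ge\frac{\theta-x}{1+\theta}+\frac{\theta}{(1-\theta)(1-x)\lambda(d,x)}.\tag{4}$$

**Small versus large corruption.** The bound (3) tends to zero even for $\varepsilon=\lambda^{-t/2}$, which is an inverse power of the number of leaves. In (4), the first term pays for lowering the corrupted gap to $x$. The second pays for a flow that removes the remaining information.

## 5 Robust inference algorithm: Recursive majority and upper bound on the error

### 5.1 Recursive majority and Huber's estimator

On an odd number of signs, the sign of the estimator of Huber (1964) is the majority, whatever the clipping parameter. We apply it recursively.

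Set $Z_\ell=Y_\ell$ at the leaves. For $d\ge3$, let $m$ be the largest odd integer not exceeding $d$, and let $Z_v$ be the majority of $Z$ over the first $m$ children of $v$. For $d=2$, define $Z_v$ at even heights, as the majority over three fixed grandchildren.

For $d\ge3$, let $G(x)$ be the expected majority of $m$ independent signs of mean $x$. A sign affects the majority exactly when the others are tied, so
$$G'(x)=\kappa_m(1-x^2)^{(m-1)/2},\qquad\kappa_m\triangleq m\binom{m-1}{(m-1)/2}2^{-(m-1)}.\tag{5}$$
Thus $G$ is increasing and strictly concave on $[0,1]$, with $G(0)=0$ and $G(1)=1$. Let $x_d\in(0,1)$ be the solution of $G'(x_d)=1$.

### 5.2 Stability of recursive majority in the corrupted setting

Let $Z^0$ be computed from the true leaves. Let $Z^\pm$ be computed after setting every marked leaf to $\pm1$. By monotonicity, $Z_v$ and $Z_v^0$ both lie in $[Z_v^-,Z_v^+]$, for every adversary.

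**Theorem 2 (Stability of recursive majority).** Suppose that either
$$d\ge3\quad\text{and}\quad\bar\theta_\varepsilon>x_d+\theta\big(1-G(x_d)\big),\tag{6}$$
or $d=2$, $\theta\ge0.98$ and $\varepsilon\le0.1$. Then there are $\gamma<1$ and $r>0$ such that every vertex $v$ of height $k$ (even, if $d=2$) satisfies
$$\mathbb P(Z_v^-\ne Z_v^+)\le\varepsilon\gamma^k,\qquad\mathbb E[\sigma_vZ_v^0]\ge r .$$

High in the tree, the adversary therefore almost never affects $Z_v$. What remains is independent noise, which BP can handle.

### 5.3 `MajBP`: Algorithm and error bound

> **Algorithm 1: `MajBP`** (for $t\ge2$)
> 1. Choose $j\in\{\lfloor\sqrt t\rfloor,\lfloor\sqrt t\rfloor+1\}$ with $t-j$ even.
> 2. Compute $Z_v$ from $Y$ for every $v\in L_j$.
> 3. Using BP, evaluate $z\mapsto\mathbb E[\sigma_o\mid Z^0_{L_j}=z]$ at $z=Z_{L_j}$, and return the result.

The analysis uses one published theorem.

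**Fact 1 (Yu and Polyanskiy, 2024).** Let $d\theta^2>1$ and $r\in(0,1]$. Multiply each spin in $L_j$ by an independent sign of mean $r$. Let $X_j^{(r)}$ be the posterior mean of the root given these noisy spins. As $j\to\infty$, the law of $X_j^{(r)}$ converges weakly to a limit that does not depend on $r$.

**Theorem 3 (Upper bound for `MajBP`).** Under the assumptions of Theorem 2, the instance is robust, with $F_t$ given by `MajBP`.

Combining Theorems 1 and 3 gives the main result.

**Corollary 1 (Thresholds for robust inference).**

**(i) Every degree.** For each $d\ge2$ there is $\theta_d>d^{-1/2}$ such that $(d,\theta,\varepsilon)$ is erasable for all $\theta<\theta_d$ and all $\varepsilon>0$.

**(ii) Sharp threshold.** There is an absolute constant $C$ such that the following hold for all large $d$.

- If $d\theta^2\le\ln(2d/\pi)-C(\ln d)^2/d$, the instance is erasable for every $\varepsilon>0$.
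- If $d\theta^2\ge\ln(2d/\pi)+C\sqrt{\ln d/d}$, it is robust for all small enough $\varepsilon>0$.

**(iii) Sharp tolerance.** Fix $\zeta\in(0,1)$. Let $d\ge d_0(\zeta)$ and $d\theta^2\ge(1+\zeta)\ln d$, and put
$$\varepsilon_\star\triangleq\frac{\theta-\sqrt{\ln d/d}}{1+\theta}.$$
The instance is robust if $\varepsilon\le(1-\zeta)\varepsilon_\star$, and erasable if $\varepsilon\ge(1+\zeta)\varepsilon_\star$.

**Discussion of the bounds.**

1. *Why they match.* Near the threshold, $\lambda(d,\theta)$ and $G'(\theta)$ are both asymptotic to $\sqrt{2d/\pi}\,e^{-d\theta^2/2}$. The first bounds from below the growth of sensitivity per level for every estimator. The second is, asymptotically, that growth for recursive majority.

2. *Where they differ.* At a fixed degree they leave an interval of $\theta$ undecided. Table 2 evaluates (2) and the conditions of Theorem 2.

| $d$ | Kesten–Stigum value $d^{-1/2}$ | Erasable for all $\varepsilon>0$ | Robust for small $\varepsilon$ |
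|---|---|---|---|
| 2 | $0.707$ | $\theta\le0.732$ | $\theta\ge0.98$ |
| 3 | $0.577$ | $\theta\le0.587$ | $\theta>0.75$ |
| 101 | $0.0995$ | $\theta\le0.200$ | $\theta\ge0.212$ |

*Table 2: The bounds at three degrees.*

### 5.4 Computational Details

`MajBP` takes a number of arithmetic operations linear in the number of leaves. It does not need to know $\varepsilon$. Its last step needs $\theta$ and the correlation $r_k=\mathbb E[\sigma_vZ_v^0]$ at height $k=t-j$. For $d\ge3$, this is given by $r_0=1$ and $r_{k+1}=G(\theta r_k)$. The lower bounds are information-theoretic, and we make no claim about the running time of the adversary.

## 6 Conclusion

Adversarial values at an arbitrarily small random fraction of the leaves move the reconstruction threshold on every $d$-ary tree with $d\ge2$. For large $d$, they move it from $d\theta^2=1$ to $d\theta^2=\ln(2d/\pi)+o(1)$. The logarithm in the theorem of Hopkins and Li is therefore necessary for every algorithm. Further above the threshold, the corrupted gap determines the tolerable corruption to first order.

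We have not determined the exact threshold at a fixed degree. The sharp tolerance when $d\theta^2=(1+o(1))\ln d$ also remains open.

# Appendix

## A Proof of Theorems

### A.1 Proof of Theorem 1: Lower Bounds

**Small corruption.** Write $X=X_t$, with positive and negative parts $X^+$ and $X^-$. Set
$$\eta=\frac{\lambda^{-t}}{(1-\theta)\varepsilon},\qquad g=|X|+\eta .$$
Then $g\pm X=2X^\pm+\eta\ge\eta$. Lemmas 2 and 3, with $b=\pm1$, give $\varepsilon$-feasible kernels $K_\pm$ such that
$$\big((2X^\pm+\eta)\mu\big)K_\pm=g\mu .$$

The adversary applies $K_+$ if $X(\sigma_{L_t})\ge0$, and $K_-$ otherwise. This is a leaf adversary, so $\mathbb E[\sigma_o\mathbf 1\{Y=y\}]=\mathbb E[X\mathbf 1\{Y=y\}]$. As a signed measure in $y$, this equals
$$(X^+\mu)K_+-(X^-\mu)K_-=\tfrac12(g\mu-\eta\mu K_+)-\tfrac12(g\mu-\eta\mu K_-)=\tfrac\eta2(\mu K_--\mu K_+).$$
Its $\ell^1$ norm is $\mathbb E|\mathbb E[\sigma_o\mid Y]|$, and it is at most $\eta$. This proves (3).

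**Large corruption.** Let $t\ge2$, and let $\varepsilon_1,\varepsilon_2$ be the two terms in (4). If $\bar\theta_\varepsilon\le0$, take instead $x=0$, $\varepsilon_1=\theta/(1+\theta)$ and $\varepsilon_2=0$.

In both cases $\varepsilon\ge\varepsilon_1+\varepsilon_2$. The union of two independent sets of marks, of levels $\varepsilon_1$ and $\varepsilon_2$, thus has level at most $\varepsilon$. By thinning, the adversary can generate two such sets inside Nature's marks. We first describe an omniscient attack.

**Step 1. Corrupt the gap.** Give each leaf in the first set the sign opposite to its parent. Given the internal spins, the leaves remain independent. Their correlation with their parents becomes $\theta(1-\varepsilon_1)-\varepsilon_1=x$.

**Step 2. Make $Y$ independent of $\sigma_{L_{t-2}}$.** If $x=0$, this already holds. Otherwise, let $\mu'$ and $X'$ be the leaf law and the posterior mean for a tree of depth one with correlation $x$.

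Given $\sigma_{L_{t-2}}$, the blocks of $d$ sibling leaves are independent. A block whose grandparent has spin $z$ has law $(1+\theta zX')\mu'$. Apply Lemma 3 to the depth-one tree, with
$$g=1,\qquad b=\theta z,\qquad\eta=1-\theta,\qquad R=1/\lambda(d,x).$$
It gives an $\varepsilon_2$-feasible kernel that maps the law of the block to $\mu'$. Apply these kernels independently, using the second set of marks. The blocks of $Y$ are then i.i.d. with law $\mu'$, whatever $\sigma_{L_{t-2}}$ is.

**Step 3. Pass to a leaf adversary.** Draw a configuration $\tilde\sigma$ of the whole tree from its conditional law given $\sigma_{L_t}$, and run Steps 1 and 2 using $\tilde\sigma$. This is a leaf adversary, and $\tilde\sigma$ has the broadcast law.

The variable $\tilde X=X_{t-2}(\tilde\sigma_{L_{t-2}})$ is centered and independent of $Y$. Hence
$$\mathbb E[\sigma_o\mid Y]=\mathbb E[X_t\mid Y]=\mathbb E[X_t-\tilde X\mid Y].$$
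The Markov property gives $X_t=\mathbb E[\tilde X\mid\sigma_{L_t}]$. Therefore
$$\mathbb E(X_t-\tilde X)^2=\mathbb EX_{t-2}^2-\mathbb EX_t^2,$$
which tends to zero because $\mathbb EX_t^2$ converges. ∎

### A.2 Proof of Theorem 2: Stability of Recursive Majority

**Case $d\ge3$.** Put $x=\theta G(x_d)-(1+\theta)\varepsilon$. Condition (6) says that $x>x_d$, so $\gamma=G'(x)<1$.

**Step 1. The recursion.** For $v$ of height $k$, let $z_k^\pm=\mathbb E[Z_v^\pm\mid\sigma_v=1]$ and $\delta_k=z_k^+-z_k^-\ge0$. Then $z_0^+=1$ and $\delta_0=2\varepsilon$. By sign symmetry, $\mathbb E[Z_v^\pm\mid\sigma_v=-1]=-z_k^\mp$. In particular, $\mathbb P(Z_v^-\ne Z_v^+)=\delta_k/2$.

Given a parent of spin $1$ at height $k+1$, the values of $Z^-$ at its children are i.i.d. with mean
$$u_k=pz_k^--qz_k^+=\theta z_k^+-p\delta_k .$$
The values of $Z^+$ are i.i.d. with mean $pz_k^+-qz_k^-=u_k+\delta_k$. Thus
$$z_{k+1}^-=G(u_k),\qquad z_{k+1}^+=G(u_k+\delta_k).$$

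**Step 2. For all $k$, $z_k^+\ge G(x_d)$ and $\delta_k\le2\varepsilon\gamma^k$.** This holds at $k=0$. If it holds at $k$, then $u_k\ge\theta G(x_d)-2p\varepsilon=x$. Consequently $z_{k+1}^+\ge z_{k+1}^-\ge G(x_d)$, and concavity gives $\delta_{k+1}\le G'(x)\delta_k$. This completes the induction.

Finally, $\mathbb E[\sigma_vZ_v^0]\ge z_k^-\ge G(x_d)$ for $k\ge1$, and the correlation is one at $k=0$. We take $r=G(x_d)$.

**Case $d=2$.** Call $v$ *bad* if $Z_v^-$ or $Z_v^+$ differs from $\sigma_v$. Call it *open* if $Z_v^-\ne Z_v^+$. By sign symmetry, both events depend only on the marks and edge flips below $v$. Let $e_k$ and $a_k$ be their respective probabilities at height $k$, so that $e_0=a_0=\varepsilon$.

Five edges join $v$ to its three chosen grandchildren. If none of these edges flips and two of the grandchildren are not bad, then $v$ is neither bad nor open. An open vertex also needs an open grandchild. Hence
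$$e_{k+2}\le5q+3e_k^2,\qquad a_{k+2}\le3a_k(5q+2e_k).$$
Since $q\le0.01$ and $\varepsilon\le0.1$, induction gives $e_k\le0.1$ and $a_{k+2}\le\frac34a_k$. We take $\gamma=\sqrt{3/4}$ and $r=0.8$. ∎

### A.3 Proof of Theorem 3: Upper Bound for `MajBP`

Theorem 2 at the root gives $\mathbb E|X_t|\ge r$ for even $t$, so $d\theta^2>1$. Let $W_t=\mathbb E[\sigma_o\mid Z^0_{L_j}]$.

**Step 1. The output equals $W_t$ with high probability.** Outside an event of probability at most $d^j\varepsilon\gamma^{t-j}$, we have $Z_v^-=Z_v^+$ for all $v\in L_j$. Then $F_t(Y)=W_t$ for every admissible $Y$. The probability bound tends to zero because $j\le\sqrt t+1$.

**Step 2. $W_t$ is close to $X_t$.** Since $Z^0_{L_j}$ is a function of $\sigma_{L_t}$,
$$\mathbb E(X_t-W_t)^2=\mathbb EX_t^2-\mathbb EW_t^2 .$$
The signs $\sigma_vZ_v^0$, for $v\in L_j$, are i.i.d. with mean at least $r$. They are independent of the spins down to depth $j$. Further independent noise lowers their mean to exactly $r$, so $\mathbb EW_t^2\ge\mathbb E(X_j^{(r)})^2$.

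By Fact 1, $\mathbb E(X_j^{(r)})^2$ and $\mathbb EX_t^2$ have the same limit. Thus $\mathbb E(X_t-W_t)^2\to0$, and Step 1 finishes the proof. ∎

## B Proof of Technical Lemmas and Corollaries

### B.1 Proof of Lemma 1: Influence Representation

We prove by induction on $t$ the equivalent identity
$$\mathbb E[\sigma_of]=\sum_{\ell\in L_t}\ \sum_{s_1,\dots,s_t}\ \prod_{k=1}^tw(s_k)\;\mathbb E[\partial_\ell f\mid S_\ell=(s_1,\dots,s_t)].\tag{7}$$
For $t=0$, both sides equal $\frac12(f(1)-f(-1))$.

For $t\ge1$, let $\phi(z)=\mathbb E[f\mid\sigma_{L_1}=z]$. Let $\Phi(u)$ be the mean of $\phi$ under independent signs of mean $u$. Differentiating the product measure gives the Margulis–Russo formula
$$\Phi'(u)=\sum_{i\in L_1}\sum_s\pi_u(s)\,\partial_i\phi(s),$$
where $s$ lists the coordinates other than $i$. Therefore
$$\mathbb E[\sigma_of]=\tfrac12\big(\Phi(\theta)-\Phi(-\theta)\big)=\sum_{i\in L_1}\sum_sw(s)\,\partial_i\phi(s).$$

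Let $f_{i,s}$ be the average of $f$ over the leaves outside the subtree of $i$, given that the siblings of $i$ have spins $s$. Then $\partial_i\phi(s)=\mathbb E[\sigma_if_{i,s}]$, computed in that subtree with $\sigma_i$ uniform. Apply the induction hypothesis to $f_{i,s}$.

It remains to identify the terms. The function $\partial_\ell f$ depends only on leaves other than $\ell$. Each of them lies in the subtree of exactly one sibling listed in $S_\ell$. Given $S_\ell$, these subtrees are independent broadcasts. Hence
$$\mathbb E[\partial_\ell f_{i,s}\mid s_2,\dots,s_t]=\mathbb E[\partial_\ell f\mid S_\ell=(s,s_2,\dots,s_t)],$$
which proves (7). ∎

### B.2 Proof of Lemma 2: Control of the Weights

Fix $S_\ell=(s_1,\dots,s_t)$, and let $b_k=\mathbb E[\sigma_{v_k}\mid s_1,\dots,s_k]$, with $b_0=0$. For $k\ge1$, the conditioning spins lie outside the subtree of $v_k$. Thus $b_k=\theta\,\mathbb E[\sigma_{v_{k-1}}\mid s_1,\dots,s_k]$, and $|b_k|\le\theta$. The chain rule gives
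$$\frac1{R_\ell}=\prod_{k=1}^t\frac{P_{b_{k-1}}(s_k)}{w(s_k)},\qquad P_b\triangleq\frac{1+b}2\pi_\theta+\frac{1-b}2\pi_{-\theta}.\tag{8}$$

**Case $d\ge4$.** The assumption $\lambda\ge1$ implies $\theta^2<2/3$. Fix $s\in\{\pm1\}^{d-1}$, let $a$ be the sum of its coordinates, and put
$$n=d-1,\qquad\alpha=|a|\operatorname{artanh}\theta,\qquad I=\int_0^\theta(1-u^2)^{n/2}du .$$
Expressions at $\alpha=0$ are read by continuity. We have $\pi_u(s)=2^{-n}(1-u^2)^{n/2}e^{a\operatorname{artanh}u}$. So, for $|b|\le\theta$,
$$2^nP_b(s)\ge(1-\theta^2)^{n/2}(\cosh\alpha-\theta\sinh\alpha).$$

Convexity gives $\operatorname{artanh}u\le(u/\theta)\operatorname{artanh}\theta$ on $[0,\theta]$. Hence
$$2^nw(s)\le\int_0^\theta(1-u^2)^{n/2}\cosh(\alpha u/\theta)\,du\le I\,\frac{\sinh\alpha}{\alpha}.$$
The last step is Chebyshev's integral inequality for a decreasing and an increasing function. It follows that
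$$\frac{P_b(s)}{w(s)}\ge\frac{(1-\theta^2)^{n/2}}{I}\,(\alpha\coth\alpha-\theta\alpha).$$

From $\sinh\alpha\le\alpha e^{\alpha^2/6}$ we get
$$(\alpha\coth\alpha)^2=\alpha^2+(\alpha/\sinh\alpha)^2\ge\alpha^2+e^{-\alpha^2/3}\ge1+\tfrac23\alpha^2 .$$
By Cauchy–Schwarz, $\sqrt{1+2\alpha^2/3}\ge\sqrt{1-3\theta^2/2}+\theta\alpha$. Finally,
$$I\le\min\Big\{\theta,\int_0^\infty e^{-nu^2/2}du\Big\}=\min\Big\{\theta,\sqrt{\pi/(2n)}\Big\}.$$
Thus every factor in (8) is at least $\lambda$.

**Case $d=3$.** If the two siblings agree, then $4P_b(s)\ge1-\theta^2$ and $4w(s)=\theta+\theta^3/3$. If they disagree, then $4P_b(s)=1-\theta^2$ and $4w(s)=\theta-\theta^3/3$. Again every factor is at least $\lambda$.

**Case $d=2$.** Write $b=b_{k-1}$ and $s=s_k$. The $k$-th factor in (8) is $(1+b\theta s)/\theta$, and Bayes' rule gives
$$b_k=\theta\,\frac{b+\theta s}{1+b\theta s}.$$
Let $H(b)=1-|b|/2$. Since $|b|\le\theta$, we have $|b+\theta s|=\theta+bs$. Using $\lambda\ge1$,
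$$\frac{1+b\theta s}{\theta}\,H(b_k)=\frac{1-\theta^2/2}{\theta}+\frac{bs}2\ge\lambda-\frac{|b|}2\ge\lambda H(b_{k-1}).$$
The product telescopes to $1/R_\ell\ge\lambda^tH(0)/H(b_t)\ge\lambda^t$.

**Value at $\theta=d^{-1/2}$.** For $d=2$ and $d=3$, $\lambda$ equals $3\sqrt2/4$ and $3\sqrt3/5$, both larger than one. For $d\ge4$,
$$\lambda^2\ge(d-\tfrac32)(1-1/d)^{d-1}.$$
The right side is $135/128$ at $d=4$, and at least $3.5/e>1$ for $d\ge5$. ∎

### B.3 Proof of Lemma 3: Transport by Random Marks

Assume $b>0$. The case $b<0$ is the same with the direction of the flips reversed, and $b=0$ is trivial.

**Step 1. A path of measures and its flow.** For $u\in[0,b]$, let $\nu_u=(g+(b-u)X_t)\mu$. The density is affine in $u$, so $\nu_u\ge\eta\mu$. Define
$$J_\ell(y)=\tfrac12\,\mathbb E\big[R_\ell\,\mathbf 1\{\sigma_i=y_i\text{ for all }i\in L_t\setminus\{\ell\}\}\big].$$
Given all other spins, a leaf takes each value with probability at least $q$. Hence
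$$0\le J_\ell(y)\le\frac{R}{2q}\,\mu(y)=\frac{R}{1-\theta}\,\mu(y).$$
By Lemma 1, for every $f$,
$$\frac{d}{du}\sum_y\nu_u(y)f(y)=-\mathbb E[\sigma_of]=\sum_\ell\sum_{y:\,y_\ell=1}J_\ell(y)\big(f(y^{\ell\to-})-f(y)\big).\tag{9}$$

**Step 2. A jump process.** Consider the Markov process that, in state $y$ at time $u$, flips each coordinate with $y_\ell=1$ at rate $J_\ell(y)/\nu_u(y)$. These rates are continuous in $u$ and at most
$$c=\frac{R}{(1-\theta)\eta}.$$
Equation (9) says that $\nu_u$ solves the forward equation of this process. That equation is a finite linear system of differential equations, so its solution is unique. The transition kernel $K$ from time $0$ to time $b$ therefore satisfies $\nu_0K=\nu_b=g\mu$.

**Step 3. $K$ is $\varepsilon$-feasible.** Realize the process with independent Poisson clocks of rate $c$, one per leaf. When the clock of $\ell$ rings at time $u$ and the current state has $y_\ell=1$, flip that coordinate with probability $J_\ell(y)/(c\,\nu_u(y))$.

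A clock rings during $[0,b]$ with probability $1-e^{-bc}\le bc\le\varepsilon$, so the clocks can be generated from the marks. At a marked leaf, with probability $(1-e^{-bc})/\varepsilon$, draw a Poisson process conditioned to be non-empty. In all other cases, use an empty clock.

The resulting clocks are independent Poisson processes, independent of the input. No unmarked leaf is changed. ∎

### B.4 Proof of Corollary 1: Thresholds for Robust Inference

**Part (i).** By Lemma 2, continuity and monotonicity, $\lambda(d,\theta)>1$ on an interval $(0,\theta_d)$ with $\theta_d>d^{-1/2}$. Apply (3).

**Part (ii).** Uniformly over $d\theta^2\le\ln d$, definition (2) gives
$$\ln\lambda(d,\theta)^2\ge\ln(2d/\pi)-d\theta^2-O\big((\ln d)^2/d\big).\tag{10}$$
With (3), this proves the first claim.

Stirling's formula gives $\kappa_m^2=(2d/\pi)(1+O(1/d))$. The equation $G'(x_d)=1$ then yields
$$dx_d^2=\ln(2d/\pi)+O\big((\ln d)^2/d\big).\tag{11}$$
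Moreover, by (5),
$$1-G(x_d)\le\int_{x_d}^1\frac{u}{x_d}\,G'(u)\,du=\frac{1-x_d^2}{(m+1)x_d}\le\frac1{dx_d}.\tag{12}$$
Condition (6) holds for all small $\varepsilon$ as soon as $\theta>x_d/G(x_d)$. By (11) and (12),
$$d\big(x_d/G(x_d)\big)^2=\ln(2d/\pi)+O\big(\sqrt{\ln d/d}\big).$$
Theorem 3 gives the second claim.

**Part (iii).** Let $\tau=\sqrt{\ln d/d}$ and $c=\zeta\big(1-(1+\zeta)^{-1/2}\big)$. The assumption on $\theta$ gives $\zeta(\theta-\tau)\ge c\theta$.

Suppose that $\varepsilon\le(1-\zeta)\varepsilon_\star$. Then
$$\bar\theta_\varepsilon=\theta-(1+\theta)\varepsilon\ge\tau+c\theta .$$
For large $d$, (11) and (12) give $x_d\le\tau$ and $1-G(x_d)<c$. So (6) holds and the instance is robust.

Suppose now that $\varepsilon\ge(1+\zeta)\varepsilon_\star$, so that
$$(1+\theta)\varepsilon\ge\theta-\tau+c\theta.\tag{13}$$
If $\tau\le c\theta$, then $\bar\theta_\varepsilon\le0$ and Theorem 1 applies.

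Otherwise $\theta<\tau/c$, and this bound tends to zero. Take $x=(1-c/2)\tau$. Since $\tau\le\theta$, the first term of (4) is at most $(\theta-\tau+c\theta/2)/(1+\theta)$. By (10), $\lambda(d,x)\to\infty$. So for $d\ge d_0(\zeta)$ the second term is at most $(c\theta/2)/(1+\theta)$. Together with (13), this gives (4), and the instance is erasable. ∎
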